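\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eff}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\mathop{\mathrm{sign}}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\def\Pr{\mathrm P}

\begin{document}

\title{\bf Sharp Efficiency Bounds for Low-Density Separation\\ with Partially Labeled Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many semi-supervised classifiers combine a loss for the labeled data with a loss which pushes the unlabeled data away from the classification boundary. The semi-supervised sparse Linear Discriminant Analysis ($S^3$LDA) of Lu and Qiao is one of them. This article determines how much such a method can gain for two equally likely classes $N(\pm\mu,\Sigma)$ and linear rules without intercept. Let $\Delta^2=\mu'\Sigma^{-1}\mu$. In fixed dimension, consider any pair of piecewise smooth losses whose risk has a nondegenerate minimum in the Bayes direction, with the unlabeled loss nonincreasing in the absolute margin. We prove that its asymptotic efficiency relative to Fisher's LDA is at most $1+\Delta^6$, however many unlabeled data are available. The bound is sharp, and with unlimited unlabeled data $S^3$LDA comes within one unit of it. For each ratio $\kappa$ of unlabeled to labeled data we find the best efficiency exactly. It is attained only by the squared error loss together with a clipped log-cosh loss, and its supremum over $\Delta$ grows like $8(\log\kappa)^3$. Without the clipping, the efficiency grows linearly in $\kappa$. In high dimension, with a fixed set of informative variables among independent noise, $1+\Delta^6$ is also the exact gain that unlimited unlabeled data give to sparse $\ell_1$-penalized least squares solutions under oracle tuning. The exception is the case where the penalty is aligned with $\mu$. In that case, for $\Delta>1$ and fixed dimension, local solutions of $S^3$LDA can beat the bound.
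\end{abstract}

\section{Introduction}
In many classification problems the covariates are cheap and the class labels are expensive. The training set then consists of $n_l$ labeled observations $(x_i,y_i)\in\R^d\times\{+1,-1\}$ and $n_u$ observations without labels, where $n_u$ may be far greater than $n_l$. A natural measure of a semi-supervised classifier is the number of labels which a supervised classifier would need to match it. The goal of this article is to compute the largest value of this number over a widely used family of linear methods.

\subsection{Working with Low-Density Separation}
Methods of low-density separation \cite{chapelle} charge an unlabeled observation a loss $U(\omega'x)$ which decreases as $|\omega'x|$ grows. Examples include the transductive Support Vector Machine (SVM) \cite{joachims}, large-margin semi-supervised learning \cite{wangshen}, entropy minimization \cite{grandvalet} and pseudo-labeling \cite{lee}.

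Lu and Qiao \cite{luqiao} brought this idea into Fisher's Linear Discriminant Analysis (LDA). They set up a general objective with a labeled loss $L$, an unlabeled loss $U$ and a penalty. Their $S^3$LDA method takes the squared error loss and the $\ell_1$ penalty of direct sparse discriminant analysis (DSDA) \cite{dsda}, and adds the modified hinge loss $U(t)=(1-|t|)_+$. Their theory concerns population minimizers in the Gaussian model. They note that other losses could be used, and they name better tuning as a direction for future work. We ask how much can be gained by either route.

\subsection{Measuring the Value of Unlabeled Data}
We compare classifiers by their asymptotic excess error, as in Efron \cite{efron}. O'Neill \cite{oneill} made this comparison for maximum likelihood with unclassified Gaussian observations, where the information grows linearly in $n_u$. Minimax rates and sample size trade-offs for spherical mixtures are given in \cite{tifrea,azar}. These results describe the information in the data, but not how much of it a given kind of loss can extract.

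Less is known about the losses. Zhang and Oles \cite{zhangoles} questioned the usefulness of the transductive SVM on the grounds of Fisher information. Krijthe and Loog \cite{krijthe} ruled out improvements of a decreasing convex surrogate loss that hold for every labeling of the unlabeled data. Self-training has been shown to help in isotropic mixtures \cite{oymak,frei}. Feofanov et al.\ \cite{feofanov} computed the limiting error of one particular method, with two quadratic losses and a ridge penalty, when $d$ is proportional to the sample size. The closest optimality result is supervised. Mai and Liao \cite{mailiao} proved that the squared error loss is the best convex loss for a Gaussian mixture; see also \cite{taheri}. To our knowledge, the optimization over both $L$ and $U$ has not been carried out before.

We work with two equally likely classes $N(\pm\mu,\Sigma)$ and no intercept, as in the theory of \cite{luqiao}, and put $\Delta^2=\mu'\Sigma^{-1}\mu$. In fixed dimension, for fixed losses with a nondegenerate population minimum in the Bayes direction, we find the best efficiency for every limiting ratio $\kappa$ of $n_u$ to $n_l$. It never exceeds $1+\Delta^6$. Thus an unlimited unlabeled sample is worth at most $\Delta^6n_l$ additional labels to such a method. The reason is that a decreasing $U$ always pushes $\omega$ outward. The labeled term has to push back with equal force, so its sampling noise cannot be made negligible.

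The same constant governs sparse, oracle-tuned least squares solutions in a High-Dimensional, Low-Sample Size (HDLSS) model with a fixed signal and independent noise variables. The $\ell_1$ penalty can supply the opposing force without bias only if it is aligned with $\mu$ in a sense defined below. All three Gaussian designs simulated in \cite{luqiao} are of this exceptional kind.

Section 2 defines the model and the methods. Section 3 states the results, and Section 4 evaluates them in examples. Section 5 discusses their scope. All proofs are in the Appendix.

\section{Semi-supervised LDA with General Losses}
Let $\Pr(Y=+1)=\Pr(Y=-1)=1/2$ and $X|Y\sim N(Y\mu,\Sigma)$, where $d\ge2$, $\mu\neq0$ and $\Sigma$ is positive definite. All observations are independent. Write $\|v\|_\Sigma^2=v'\Sigma v$ and
$$\Delta=(\mu'\Sigma^{-1}\mu)^{1/2},\qquad \beta=\Sigma^{-1}\mu/\Delta,\qquad \V=\{v:v'\mu=0\}.$$
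Then $\beta$ is the Bayes direction, $\|\beta\|_\Sigma=1$, and the Bayes error is $\Phi(-\Delta)$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. Let $K$ be the support of $\beta$ and $s=|K|$. We use throughout
$$\tilde X=YX\sim N(\mu,\Sigma),\qquad T=\beta'\tilde X\sim N(\Delta,1).$$

A vector with $\omega'\mu>0$ can be written uniquely as $\omega=a(\beta+\gamma)$ with $a>0$ and $\gamma=\gamma(\omega)\in\V$. Let $D(\omega)=\|\gamma\|_\Sigma^2$, and let $D(\omega)=\infty$ if $\omega'\mu\le0$. For finite $D$, the rule $\sgn(\omega'x)$ has misclassification rate $\Phi(-\Delta/\sqrt{1+D})$. Its excess error is therefore asymptotic to $\Delta\varphi(\Delta)D/2$ as $D\to0$, and we state our results in terms of $D$.

\subsection{Class of Methods}
We study the objective
\begin{equation}\label{obj}
Q(\omega)=\frac1{n_l}\sum_{i=1}^{n_l}L(y_i\omega'x_i)+\frac1{n_u}\sum_{i=n_l+1}^{n_l+n_u}U(\omega'x_i)+\lambda\|\omega\|_1,\qquad\lambda\ge0,
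\end{equation}
where the weights of the two sums are absorbed in $L$ and $U$. We let $n_l\to\infty$ and $n_u/n_l\to\kappa\in(0,\infty]$. When $n_u=\infty$, the second average is replaced by its expectation.

All losses are assumed continuous, and twice continuously differentiable outside a finite set, with second derivative bounded by $M\exp(M|t|)$ for some $M$. The loss $U$ is even. No convexity is assumed. We write $g=-L'$ and $u=-U'$, using the average of the one-sided limits at an exceptional point.

We call $U$ a \emph{separation loss} if it is nonincreasing on $[0,\infty)$. The modified hinge loss, the modified logistic loss, the entropy and $U(t)=-t^2$ are all separation losses. With the responses coded as $\pm2$, which is the limit of the coding in \cite{luqiao}, $S^3$LDA is
\begin{equation}\label{s3lda}
L(t)=(2-t)^2/2,\qquad U(t)=C(1-|t|)_+,
\end{equation}
and DSDA is the case $C=0$.

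A vector $\omega\ne0$ is a \emph{stationary point} of $Q$ if
\begin{equation}\label{kkt}
\frac1{n_l}\sum_{i\le n_l}g_iy_ix_i+\frac1{n_u}\sum_{i>n_l}u_ix_i=\lambda z\quad\text{for some }z\in\partial\|\omega\|_1,
\end{equation}
where $g_i$ lies between the one-sided limits of $g$ at $y_i\omega'x_i$, and $u_i$ between those of $u$ at $\omega'x_i$. Nonzero local minimizers are stationary points. So are nonzero fixed points of the difference-of-convex algorithm used in \cite{luqiao}.

\subsection{Efficiency}
Let $R(\omega)=\E L(\omega'\tilde X)+\E U(\omega'\tilde X)$ be the unpenalized risk. For $a>0$ put $G=g(aT)$ and $H=u(aT)$. We call $a\beta$ a \emph{regular target} of $(L,U)$ if
\begin{equation}\label{regular}
\E[(G+H)T]=0\quad\text{and}\quad\E(G+H)>0.
\end{equation}
By Lemma \ref{lem} in the Appendix, this means that $\nabla R(a\beta)=0$ and that $\nabla^2R(a\beta)$ is positive definite on $\V$. Every nondegenerate local minimizer of $R$ in the Bayes direction is thus a regular target. Its \emph{efficiency} is
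\begin{equation}\label{eff}
\eff=(1+\Delta^2)\frac{\{\E(G+H)\}^2}{W},\qquad W=\E G^2+\kappa^{-1}\E H^2.
\end{equation}
We use this definition only when $\kappa<\infty$ or $U$ is a separation loss. In both cases (\ref{regular}) implies $W>0$: for a separation loss $HT\ge0$, so $G=0$ would force $H=0$.

\subsection{Penalty Term}
We say that the model is \emph{aligned} if $\beta'\mu=\|\beta\|_1\|\mu\|_\infty$, that is, if
$$\mu_j=\|\mu\|_\infty\sgn(\beta_j)\quad\text{for all }j\in K.$$
Equivalently, $\beta$ minimizes $\|\omega\|_1$ subject to $\omega'\mu=\Delta$. When $s\ge2$, alignment requires exact ties among the $|\mu_j|$.

\section{Theoretical Property}
\subsection{Fixed Dimension}
In this subsection $d$, $\mu$, $\Sigma$, $L$ and $U$ are fixed, and $\lambda$ is a nonrandom sequence. We first give a class of losses whose global minimizers converge to a regular target.

\begin{proposition}\label{prop1}
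Let $L(t)$ be a positive multiple of $(c-t)^2$ with $c>0$. Assume that $U$ is bounded below, and that $u(t)/t$ is nonincreasing and bounded below on $(0,\infty)$. Then $R$ has a unique minimizer, and it is a regular target. If $\lambda\to0$, global minimizers of $Q$ converge to it in probability.
\end{proposition}

Proposition \ref{prop1} covers (\ref{s3lda}) for every $C\ge0$. It takes the place of Proposition 2 and Theorem 1 of \cite{luqiao}, which impose $\omega'\mu=1$ and do not hold as stated. Under that constraint $\E(1-|\omega'X|)_+$ is positive and tends to zero as $\|\omega\|_\Sigma\to\infty$. Hence it has no minimizer, and for large $C$ the Bayes direction does not minimize the constrained risk.

The next proposition computes the efficiency of two methods. Let $r_0=\Delta/(1+\Delta^2)$.

\begin{proposition}\label{prop2}
(i) For the losses (\ref{s3lda}), $\eff=1$ when $C=0$. If $\kappa=\infty$, then $\eff\to\Delta^6$ as $C\to\infty$.

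(ii) Let $\kappa<\infty$. The losses with $g(t)=1-r_0t$ and $u(t)=\kappa\{\tanh(\Delta t)-r_0t\}$ satisfy the assumptions of Proposition \ref{prop1}, and
$$\eff=1+\kappa(1+\Delta^2)\,\E\{\tanh(\Delta T)-r_0T\}^2.$$
\end{proposition}

The efficiency in (ii) grows linearly in $\kappa$, as it does for maximum likelihood \cite{oneill}. The loss $U$ there increases for large $|t|$, so it is not a separation loss.

Theorem \ref{thm1} gives $\eff$ its statistical meaning. The limit is of the type found for the lasso by Knight and Fu \cite{knight}. For $\xi\in\R^d$ and $\ell\ge0$, define
$$V(\xi,\ell)=\argmin_{v\in\V}\Big\{\tfrac12\|v\|_\Sigma^2-\xi'v+\ell\,\pi(v)\Big\},\qquad \pi(v)=\sum_{j\in K}\sgn(\beta_j)v_j+\sum_{j\notin K}|v_j|.$$

\begin{theorem}\label{thm1}
Let $\hat\omega$ be stationary points of $Q$ which converge in probability to $a\beta$, where $a>0$.

(i) If $a\beta$ is a regular target and $\lambda\sqrt{n_l/W}\to\ell<\infty$, then
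$$\sqrt{\eff n_l}\;\gamma(\hat\omega)\ \xrightarrow{d}\ \sqrt{1+\Delta^{-2}}\;V(\xi,\ell),\qquad\xi\sim N(0,\Sigma).$$
In particular, $\eff n_lD(\hat\omega)\xrightarrow{d}(1+\Delta^{-2})\chi^2_{d-1}$ when $\ell=0$.

(ii) If the model is not aligned, then necessarily $\lambda\to0$. If in addition $\lambda\sqrt{n_l}\to\infty$, then $n_lD(\hat\omega)\to\infty$ in probability.
\end{theorem}

DSDA has $\eff=1$ and can realize any $\ell$. By (i), a method of efficiency $\eff$ therefore behaves to first order like DSDA with $\eff n_l$ labels, and like Fisher's LDA with $\eff n_l$ labels if $\ell=0$. By (ii), a heavier penalty does not help unless the model is aligned.

It remains to maximize $\eff$. Let $w_r(t)=\{\tanh(\Delta|t|)-r|t|\}_+$, and for finite $\kappa$ let
\begin{equation}\label{F}
F_\kappa(r)=1+\{(1+\Delta^2)r-\Delta\}^2+\kappa(1+\Delta^2)\,\E w_r(T)^2.
\end{equation}
This function is strictly convex. Denote its minimizer by $r_\kappa$, and define
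$$\eff^*(\kappa)=F_\kappa(r_\kappa),\qquad\eff^*(\infty)=1+\Delta^6.$$

\begin{theorem}\label{thm2}
Let $L$ be any loss and $U$ any separation loss, in the sense of Section 2.1. For every regular target $a\beta$ and every $\kappa\in(0,\infty]$,
$$\eff\le\eff^*(\kappa)\le1+\Delta^6.$$
For finite $\kappa$, we have $\eff=\eff^*(\kappa)$ if and only if, for some $\nu>0$ and almost every $t$,
\begin{equation}\label{opt}
g(at)=\nu(1-r_\kappa t),\qquad u(at)=\nu\kappa\,\sgn(t)\,w_{r_\kappa}(t).
\end{equation}
The losses defined by (\ref{opt}) satisfy the assumptions of Proposition \ref{prop1} and have $a\beta$ as their population minimizer. Hence the bound is attained by a global minimizer of $Q$.
\end{theorem}

Up to scaling and additive constants, the optimal losses are
$$L(t)=\frac{(1-r_\kappa t)^2}{2r_\kappa},\qquad U(t)=\kappa\Big\{\frac{r_\kappa\bar t^{\,2}}2-\frac{\log\cosh(\Delta\bar t)}\Delta\Big\},\quad\bar t=\min(|t|,t_\kappa),$$
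where $t_\kappa>0$ solves $\tanh(\Delta t)=r_\kappa t$. The squared error loss is thus the only optimal labeled loss, although the best coding of the response depends on $\Delta$ and $\kappa$. Theorem \ref{thm3} describes how the bound grows with $\kappa$.

\begin{theorem}\label{thm3}
(i) For fixed $\Delta$, $1+\Delta^6-\eff^*(\kappa)\asymp\kappa^{-2/5}$ as $\kappa\to\infty$. When $\kappa=\infty$, the supremum of $\eff$ over the losses of Theorem \ref{thm2} equals $1+\Delta^6$.

(ii) For every $\Delta>0$ and finite $\kappa\ge2$, $\eff^*(\kappa)\le1+(1+\sqrt{2\log\kappa})^6$. Moreover,
$$\sup_{\Delta>0}\eff^*(\kappa)\sim8(\log\kappa)^3\quad\text{as }\kappa\to\infty.$$
\end{theorem}

By (ii), the gain is polylogarithmic in $\kappa$ however well the classes are separated. Proposition \ref{prop2}(ii) shows that this is a cost of the monotonicity of $U$, and not a lack of information in the data. For $S^3$LDA itself, with $\kappa=\infty$, Proposition \ref{prop2}(i) and Theorem \ref{thm2} give
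$$\max(1,\Delta^6)\le\sup_{C\ge0}\eff\le1+\Delta^6.$$
No change of the two losses within our class can add more than one unit to its best efficiency.

\subsection{HDLSS Setting and Oracle Tuning}
We now let $d$ grow. We also let the unlabeled loss and the tuning parameters depend on the data and on the true distribution. In particular, they may be selected by test error, as for the oracle solution in \cite{luqiao}.

Fix the mean $\mu_K$ and covariance $\Sigma_K$ of $s$ informative variables, with no zero entry in $\Sigma_K^{-1}\mu_K$. Let the other $d-s$ variables be i.i.d.\ $N(0,1)$, independent of these and of $Y$. Put $z_K=\sgn(\beta_K)$ and
$$\zeta^2=z_K'\Sigma_K^{-1}z_K-\|\beta\|_1^2.$$
By the Cauchy--Schwarz inequality, $\zeta^2>0$ exactly when the model is not aligned.

Take $n_u=\infty$ and $L(t)=(c-t)^2/2$. Let $\mathcal S$ be the set of vectors with at most $k$ nonzero entries which are stationary points of $Q$ for at least one choice of $c\ge0$, $\lambda\ge0$ and a separation loss $U$. Let $\mathcal S_0$ be the subset obtained with $U=0$, that is, the sparse part of the DSDA path.

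\begin{theorem}\label{thm4}
In this setting, assume that the model is not aligned, $d\to\infty$, $k\ge s$ and $k\log d=o(n_l)$. Then, in (outer) probability,
$$\frac{n_l}{\log d}\inf_{\omega\in\mathcal S_0}D(\omega)\to2\zeta^2(1+\Delta^{-2}),\qquad
\frac{n_l}{\log d}\inf_{\omega\in\mathcal S}D(\omega)\to\frac{2\zeta^2(1+\Delta^{-2})}{1+\Delta^6}.$$
\end{theorem}

Unlimited unlabeled data, the best separation loss and perfect tuning together divide the excess error of the best sparse DSDA solution by exactly $1+\Delta^6$. The lower bound weighs false positives against shrinkage bias, as in Bellec's analysis of the lasso \cite{bellec}. The upper bound uses the witness construction of Wainwright \cite{wainwright}.

\subsection{Aligned Models}
In an aligned model a fixed penalty can hold the scale of $\omega$ without biasing its direction. The limit of the estimator then need not be a regular target, and the bound can be beaten.

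\begin{theorem}\label{thm5}
Assume that $d$ is fixed, the model is aligned, $\Delta>1$ and $\kappa=\infty$. For every $\eps>0$ there are constants $C,\lambda>0$ and estimators $\hat\omega$ such that $\hat\omega$ is a local minimizer of $Q$ with the losses (\ref{s3lda}), with probability tending to one, and
$$\limsup_{n_l\to\infty}\Pr\{n_lD(\hat\omega)>\eps\}\le\eps.$$
\end{theorem}

For $s\ge2$, the estimators of Theorem \ref{thm1}(i) with separation losses cannot do this for all $\eps$. Indeed, alignment gives $v'\Sigma V(\xi,\ell)=v'\xi$ for every $v\in\V$ supported on $K$. So $\|V(\xi,\ell)\|_\Sigma^2$ is at least a $\chi^2_{s-1}$ variable for every $\ell$, while $\eff\le1+\Delta^6$.

For the ridge penalty, the analogue of alignment is that $\mu$ is an eigenvector of $\Sigma$, which is the condition for absence of bias in \cite{mailiao}. It holds automatically in the isotropic models of \cite{oymak,frei}.

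\section{Numerical Study}
In this section we evaluate the formulas; no simulation is involved. Table \ref{tab} shows the bound as a function of the Bayes error. When the Bayes error is $25\%$, unlimited unlabeled data are worth less than $10\%$ more labels to any method covered by Theorem \ref{thm2}.

\begin{table}[ht]
\centering
\begin{tabular}{c||c|c|c|c|c|c|c}
\hline
Bayes error (\%) & 30 & 25 & 20 & 15.9 & 10 & 5 & 1\\\hline
$\Delta$ & 0.524 & 0.674 & 0.842 & 1 & 1.282 & 1.645 & 2.326\\\hline
$1+\Delta^6$ & 1.02 & 1.09 & 1.36 & 2 & 5.43 & 20.8 & 160\\\hline
\end{tabular}
\caption{The efficiency bound with unlimited unlabeled data.}\label{tab}
\end{table}

Lu and Qiao attribute the success or failure of their method to the presence of a valley in the projected density. Proposition \ref{prop2}(i) gives this an exact form. The limiting efficiency $\Delta^6$ of a heavily weighted modified hinge loss exceeds one if and only if $\Delta>1$. This is also the condition for the density of $\beta'X$ to be bimodal.

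Examples 1, 2 and 3 of \cite{luqiao} are aligned and have $\Delta>1$. In the first two, $\Sigma=I$, the nonzero means are equal in size, and $\Delta^2\ge1.96$. In the third, the ten nonzero means are equal in size and alternate in sign. The inverse covariance is tridiagonal with nonpositive off-diagonal entries, so $\beta$ has the signs of $\mu$, and $\Delta^2=82/7.29$. These designs therefore fall under Theorem \ref{thm5}. We do not claim that this explains the errors observed there with 10 or 20 labels.

Unequal means remove the alignment. For $\Sigma=I$ and $\mu=(1,-1/2,0,\dots,0)'$ we have $\Delta^2=5/4$ and $\zeta^2=1/5$. The two limits in Theorem \ref{thm4} are then $0.72$ and about $0.244$.

\section{Conclusion}
In this article, we have found the best efficiency of low-density separation in the symmetric Gaussian model, and the losses which attain it. Outside the aligned case, neither other monotone losses (in fixed dimension) nor better tuning (in the HDLSS setting of Theorem \ref{thm4}) can gain more than the factor $1+\Delta^6$. In fixed dimension, a larger gain is available from an unlabeled loss which also penalizes very large margins.

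Our results are first-order asymptotic, and we have not treated unequal priors or an estimated intercept. The optimal losses depend on $\Delta$, and we have not studied the effect of estimating it. Theorem \ref{thm4} does not cover dense stationary points, and Theorem \ref{thm5} concerns local minimizers only. These cases are left for future work.

\section*{Appendix}
We write $\tilde x_i=y_ix_i$ for all observations, including those whose labels are not seen. Since $U$ is even, $Q$ depends on the data only through the $\tilde x_i$, which are i.i.d.\ $N(\mu,\Sigma)$.

\begin{lemma}\label{lem}
Let $\psi$ be the negative derivative of a loss. For $\omega\ne0$ let $f=\omega'\tilde X$, $m=\omega'\mu$ and $\sigma=\|\omega\|_\Sigma$.

(a) $\E[\psi(f)\tilde X]=A\mu-B\Sigma\omega$, where $A=\E\psi(f)$ and $B=\{mA-\E[\psi(f)f]\}/\sigma^2$ are smooth functions of $\omega\neq0$.

(b) If $\psi$ is odd, then $A=\E[\psi(f)\tanh(mf/\sigma^2)]$.

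(c) Let $\psi=g+u$ and $a>0$. Then $aB(a\beta)=\Delta\E(G+H)-\E[(G+H)T]$, and
$$-\nabla R(a\beta)=\E[(G+H)T]\,\mu/\Delta,\qquad\nabla^2R(a\beta)v=B(a\beta)\Sigma v\quad(v\in\V).$$
\end{lemma}

\begin{proof}
Part (a) follows from $\E(\tilde X|f)=\mu+\Sigma\omega(f-m)/\sigma^2$ and the smoothness of the normal density in $(m,\sigma)$. Part (b) follows from $\E\{\sgn(f)\mid|f|\}=\tanh(m|f|/\sigma^2)$. For (c), note that $-\nabla R=A\mu-B\Sigma\omega$. Substituting $m=a\Delta$, $\sigma=a$ and $\Sigma\beta=\mu/\Delta$ gives the first two identities. For $v\in\V$ we have $v'\nabla R(\omega)=B(\omega)v'\Sigma\omega$. Differentiating at $a\beta$, where $v'\Sigma\omega=0$, gives the third.
\end{proof}

\subsection*{Proof of Proposition \ref{prop1}}
We may take $L(t)=(c-t)^2/2$, so that
$$R(\omega)=(c^2-2cm+m^2+\sigma^2)/2+\E U(f).$$
This function is continuous and coercive. Let $\omega$ be a minimizer. Since $u(t)/t$ is bounded below, $U(t)\le U(0)+Mt^2$ for some $M$. Hence $R(\eps\beta)<R(0)$ for small $\eps>0$, and $\omega\ne0$. Since $R(-\omega)-R(\omega)=2cm$, we also have $m\ge0$.

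Let $\rho=m/\sigma$, $S=f/\sigma\sim N(\rho,1)$ and $r=\rho/(1+\rho^2)$. Write $\psi=g+u=c+\psi_0$, where $\psi_0(t)=u(t)-t$ is odd. The equation $\omega'\nabla R(\omega)=0$ gives $\E[\psi(f)S]=0$. By Lemma \ref{lem}(b),
$$A=\E[\psi(f)(1-rS)]=\frac c{1+\rho^2}+\E[q(|S|)\,p(|S|)],$$
where $q(t)=\psi_0(\sigma t)/t$ and $p(t)=t\tanh(\rho t)-rt^2$. The same lemma gives $\E p(|S|)=\rho-r(1+\rho^2)=0$.

If $\rho=0$, then $p\equiv0$. If $\rho>0$, then $0<r<\rho$, so $p$ is positive on some interval $(0,t_0)$ and negative on $(t_0,\infty)$. As $q$ is nonincreasing,
$$\E[q(|S|)p(|S|)]=\E[\{q(|S|)-q(t_0)\}p(|S|)]\ge0.$$
In both cases $A>0$. Now $A\mu=B\Sigma\omega$ and $m\ge0$ force $\omega=a\beta$ with $a>0$, and (\ref{regular}) holds. The value of $a$ is unique, because
$$\E[\psi(aT)T]/a=c\Delta/a+\E[T^2\psi_0(aT)/(aT)]$$
is strictly decreasing in $a$.

Finally, $Q(\omega)\ge(2n_l)^{-1}\sum_{i\le n_l}(c-\omega'\tilde x_i)^2+\inf U$. With probability tending to one, this exceeds $Q(0)$ outside a fixed ball. On that ball $Q\to R$ uniformly in probability by the uniform law of large numbers. The minimizers therefore converge.\qed

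\subsection*{Proof of Proposition \ref{prop2}}
(i) Here $G=2-aT$ and $H=C\sgn(T)1\{|T|<1/a\}$. The first condition in (\ref{regular}) reads
$$a(1+\Delta^2)-2\Delta=\E[HT]=C\,\E[|T|1\{|T|<1/a\}].$$
If $C=0$, then $a=2r_0$, $\E G=2/(1+\Delta^2)$ and $\E G^2=4/(1+\Delta^2)$, so $\eff=1$. If $C\to\infty$, the equation forces $a\to\infty$. Since $H$ vanishes for $|T|>1/a$, Lemma \ref{lem}(b) gives $\E H=\{\Delta+o(1)\}\E[HT]$. Therefore
$$\E(G+H)/a\to-\Delta+\Delta(1+\Delta^2)=\Delta^3,\qquad\E G^2/a^2\to1+\Delta^2,$$
and $\eff\to\Delta^6$.

(ii) The loss $U(t)=\kappa\{r_0t^2/2-\Delta^{-1}\log\cosh(\Delta t)\}$ is bounded below, and $u(t)/t$ decreases to $-\kappa r_0$. Take $a=1$. Then $\E[GT]=0$. Also $\E[HT]=0$, since $\E[T\tanh(\Delta T)]=\Delta$. It follows that $\E G=\E G^2=1/(1+\Delta^2)$, and
$$\E H=\E[H\{\tanh(\Delta T)-r_0T\}]=\E H^2/\kappa.$$
Hence $\E(G+H)=W$ and $\eff=(1+\Delta^2)W$, which is the stated value.\qed

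\subsection*{Proof of Theorem \ref{thm1}}
Almost surely, no affine hyperplane contains more than $d$ of the $\tilde x_i$. So only a bounded number of the values $\hat\omega'\tilde x_i$ are exceptional points of the losses. Replacing $g_i$ and $u_i$ in (\ref{kkt}) by the values of $g$ and $u$ then changes each average by at most a constant times the largest $\|x_i\|_2$ in its sample, divided by the size of that sample. This is $o_P(n_l^{-1/2})$.

The function $g$ is the sum of a continuous function whose derivative has at most exponential growth and finitely many multiples of indicators of half-lines. For $\omega$ in a compact set, the functions $x\mapsto g(\omega'x)x_j$ thus lie in the sum of a class which is Lipschitz in $\omega$ and finitely many VC-subgraph classes. The envelopes and the Lipschitz constant are square integrable, so the class is Donsker \cite[Section 19.2]{vdv}. It is also continuous in $L_2$ at $\omega=a\beta$. The same holds for $u$.

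By \cite[Lemma 19.24]{vdv}, if random members $\hat f$ of a Donsker class converge to $f_0$ in $L_2$ in probability, then the empirical process at $\hat f-f_0$ is $o_P(1)$. Applying this to both samples, and Lemma \ref{lem}(a) with $\psi=g+u$, we obtain
$$A(\hat\omega)\mu-B(\hat\omega)\Sigma\hat\omega+n_l^{-1/2}\xi_n=\lambda\hat z,\qquad\hat z\in\partial\|\hat\omega\|_1,$$
where
$$\xi_n=\mathbb G_l\{g(a\beta'x)x\}+(n_l/n_u)^{1/2}\,\mathbb G_u\{u(a\beta'x)x\}+o_P(1).$$
Here $\mathbb G_l$ and $\mathbb G_u$ are the independent empirical processes of the two samples, and the second term is absent if $n_u=\infty$. For $v\in\V$, the variable $v'\tilde X$ is centered and independent of $T$. As a linear functional on $\V$, $\xi_n$ therefore converges in distribution to $\sqrt W\xi$.

Write $\hat\omega=\hat a(\beta+\hat\gamma)$ and $\hat h=\hat aB(\hat\omega)$. For any sequence $\lambda$, we have shown that
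\begin{equation}\label{key}
\hat h\,v'\Sigma\hat\gamma=n_l^{-1/2}v'\xi_n-\lambda v'\hat z\quad(v\in\V),\qquad\hat h\to aB(a\beta)\text{ in probability}.
\end{equation}
With probability tending to one, $\hat\omega$ has the signs of $\beta$ on $K$, and we work on this event.

(i) By Lemma \ref{lem}(c), $\hat h\to\Delta\E(G+H)>0$. Put $\hat v=\hat h\sqrt{n_l/W}\,\hat\gamma$. When $\hat h>0$, the vectors $\hat v$ and $\hat\omega$ have the same signs outside $K$, so $\hat z\in\partial\pi(\hat v)$. Then (\ref{key}) is the optimality condition for
$$\hat v=V\big(\xi_n/\sqrt W,\ \lambda\sqrt{n_l/W}\big).$$
The map $V$ is continuous by strong convexity, and $\hat h^2/W\to\eff/(1+\Delta^{-2})$. The continuous mapping theorem gives the limit. For $\ell=0$, $V$ is the $\Sigma$-orthogonal projection of $\Sigma^{-1}\xi$ on $\V$, so $\|V\|_\Sigma^2\sim\chi^2_{d-1}$.

(ii) As the model is not aligned, some $v\in\V$ has $\delta=\|\beta\|_1-\|\beta+v\|_1>0$. Since $\hat z\in\partial\|\beta\|_1$, we have $v'\hat z\le-\delta$. Now (\ref{key}) gives
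$$\lambda\delta\le O_P(1)\,D(\hat\omega)^{1/2}+O_P(n_l^{-1/2}),$$
which proves both claims.\qed

\subsection*{Proof of Theorem \ref{thm2}}
For a separation loss, $H=|H|\sgn(T)$. By (\ref{regular}) and Lemma \ref{lem}(b), for every real $r$,
\begin{align}
0<\E(G+H)&=\E[(G+H)(1-rT)]\nonumber\\
&=\E[G(1-rT)]+\E\big[|H|\{\tanh(\Delta|T|)-r|T|\}\big]\nonumber\\
&\le\E[G(1-rT)]+\E[|H|\,w_r(T)].\label{dual}
\end{align}
Direct expansion gives
$$(1+\Delta^2)\,\E(1-rT)^2=1+\{(1+\Delta^2)r-\Delta\}^2.$$
At $r=\Delta$ this equals $1+\Delta^6$, and $w_\Delta\equiv0$ because $\tanh t\le t$ for $t\ge0$. The Cauchy--Schwarz inequality in (\ref{dual}) then gives $\eff\le1+\Delta^6$ for every $\kappa\le\infty$.

Let $\kappa$ be finite. Apply the Cauchy--Schwarz inequality in (\ref{dual}) to the random vectors $(G,|H|/\sqrt\kappa)$ and $(1-rT,\sqrt\kappa\,w_r(T))$. This yields $\eff\le F_\kappa(r)$ for every $r$. Hence
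$$\eff\le F_\kappa(r_\kappa)\le F_\kappa(\Delta)=1+\Delta^6.$$
Equality in the first step requires the two vectors to be positively proportional at $r=r_\kappa$, which is (\ref{opt}).

For the converse, note that
$$F_\kappa'(r)=-2(1+\Delta^2)\big\{\E[(1-rT)T]+\kappa\,\E[w_r(T)|T|]\big\}.$$
This is negative at $r_0$ and positive at $\Delta$, so $r_0<r_\kappa<\Delta$. Define $g$ and $u$ by (\ref{opt}). The equation $F_\kappa'(r_\kappa)=0$ is exactly $\E[(G+H)T]=0$. The last step of (\ref{dual}) is an equality at $r=r_\kappa$, because $H$ vanishes wherever $w_{r_\kappa}(T)$ does. Therefore
$$\E(G+H)=\frac{\nu F_\kappa(r_\kappa)}{1+\Delta^2}>0,\qquad W=\frac{\nu^2F_\kappa(r_\kappa)}{1+\Delta^2}.$$
So $a\beta$ is a regular target with $\eff=F_\kappa(r_\kappa)$.

The loss $L$ is quadratic with $c=a/r_\kappa>0$. The loss $U$ is bounded, and $u(t)/t$ is nonnegative and nonincreasing. Proposition \ref{prop1} applies, and the uniqueness of $a$ in its proof shows that the minimizer of $R$ is this target.\qed

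\subsection*{Proof of Theorem \ref{thm3}}
(i) Let $r=\Delta-\eps\in[r_0,\Delta)$. Constants in this part depend on $\Delta$. The function $w_r(t)$ vanishes for $|t|>1/r_0$. On $[0,1/r_0]$ we have $\Delta t-\tanh(\Delta t)\asymp t^3$, and the density of $|T|$ is bounded above and away from zero. For fixed $b>0$, the integral $\int_0^{1/r_0}(\eps t-bt^3)_+^2dt$ is of order $\eps^{7/2}$. Hence $\E w_r(T)^2\asymp\eps^{7/2}$. Also
$$\Delta^6-\{(1+\Delta^2)r-\Delta\}^2=(1+\Delta^2)^2\,\eps\,(\Delta+r-2r_0)\asymp\eps.$$
Thus $1+\Delta^6-F_\kappa(r)$ lies between two functions of the form $b_1\eps-b_2\kappa\eps^{7/2}$ with $b_1,b_2>0$. The maximum of each over $\eps$ is of order $\kappa^{-2/5}$.

The losses (\ref{opt}) built for a finite ratio $\kappa_0$ have efficiency at least $\eff^*(\kappa_0)$ when used with $\kappa=\infty$, since $W$ only decreases. Letting $\kappa_0\to\infty$ proves the second claim.

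(ii) Let $x=\sqrt{2\log\kappa}>1$. If $\Delta\le x+1$, the inequality follows from Theorem \ref{thm2}. Otherwise take $r=1/(\Delta-x)$, so that $r\le1$ and $r\Delta\le x+1$. Then
$$0<(1+\Delta^2)r-\Delta=r(1+\Delta x)\le(x+1)^2.$$
Moreover $w_r(T)\le(1-rT)_+$, which has the law of $r(Z-x)_+$ for $Z\sim N(0,1)$, and
$$\E(Z-x)_+^2=\int_0^\infty t^2\varphi(t+x)\,dt\le\exp(-x^2/2)=1/\kappa.$$
Hence
$$F_\kappa(r)\le1+(x+1)^4+\{1+(x+1)^2\}\le1+(x+1)^6.$$

For the lower bound, fix $\eps\in(0,1)$ and take $\Delta=(1-\eps)x$ with $\kappa$ large. The density of $T$ is at least $\varphi(\Delta)$ on $[0,2\Delta]$. So for $r\le(1-\eps)\Delta$,
$$\kappa\,\E w_r(T)^2\ge\frac{\kappa\varphi(\Delta)}\Delta\int_0^{2\Delta^2}\{\tanh t-(1-\eps)t\}_+^2dt=\kappa^{1-(1-\eps)^2+o(1)}.$$
This eventually exceeds $1+\Delta^6$, and therefore $r_\kappa>(1-\eps)\Delta$. By (\ref{F}),
$$\eff^*(\kappa)\ge\{(1-\eps)\Delta^3-\Delta\}^2=\{(1-\eps)^8+o(1)\}x^6.$$
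Since $x^6=8(\log\kappa)^3$ and $\eps$ is arbitrary, the proof is complete.\qed

\subsection*{Proof of Theorem \ref{thm4}}
Write $n=n_l$. For the labeled data let $e_i=\tilde x_i-\mu$, $\bar e=n^{-1}\sum_ie_i$ and $\Gamma=n^{-1}\sum_ie_ie_i'-\Sigma$. Projecting $\Sigma_K^{-1}z_K$ orthogonally to $\beta_K$ in the $\Sigma_K$ inner product shows that
\begin{equation}\label{zeta}
\zeta=\max\{z_K'v_K:\ v\in\V,\ v\text{ supported on }K,\ \|v\|_\Sigma=1\}.
\end{equation}

\textbf{Step 1: the noise.} Fix a positive integer $J$ and $\eps\in(0,1)$. We use three facts.

(N1) The vectors $\bar e_K$ and $(\Gamma\beta)_K$ are $O_P(n^{-1/2})$, because $s$ is fixed.

(N2) There is $\eta=o_P(1)$ such that $|v'\bar e|\le\eta\|v\|_\Sigma$ and $|v'\Gamma\tilde v|\le\eta\|v\|_\Sigma\|\tilde v\|_\Sigma$ whenever the supports of $v$ and $\tilde v$ have a union of size at most $p=k+J$.

To see this, recall that the singular values of an $n\times p$ standard normal matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2\exp(-x^2/2)$ \cite[Theorem II.13]{davidson}. The norm of a standard normal $p$-vector is at most $\sqrt p+x$ with at least the same probability. Whiten the variables on each support, take $x^2=4p\log d=o(n)$, and use a union bound over at most $d^p$ supports.

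(N3) With probability tending to one, for every real $q$ there are $J$ indices $j\notin K$ with
$$(q\bar e-\Gamma\beta)_j\ge(1-\eps)N_q\sqrt{2\log d/n},\qquad N_q=\sqrt{1+q^2}.$$

Indeed, given the informative variables, the pairs $b_j=\sqrt n\,(\bar e_j,-(\Gamma\beta)_j)'$, $j\notin K$, are i.i.d.\ centered normal with covariance $I_2+o_P(1)$. For a fixed unit vector $\theta$, the event $\theta'b_j\ge(1-\eps/2)\sqrt{2\log d}$ has conditional probability $d^{-(1-\eps/2)^2+o_P(1)}$. So it occurs for at least $J$ indices with probability tending to one. Also $\max_j\|b_j\|_2\le2\sqrt{2\log d}$ with probability tending to one. A finite $\eps/4$-net of the unit circle now gives (N3).

\textbf{Step 2: the stationarity equation.} For the lower bounds it suffices to consider $\omega\in\mathcal S$ with $t=D(\omega)^{1/2}\le M\sqrt{\log d/n}$, where $M$ is a large constant. All $o_P$ and $O_P$ terms below are uniform over such $\omega$ and the associated $(c,U,\lambda)$.

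If $\omega$ is stationary for $(c,U,\lambda)$, then $\omega/a$ is stationary for $(c/a,U(a\,\cdot)/a^2,\lambda/a)$. We may thus assume $\omega=\beta+\gamma$. Since $t\to0$, $\omega$ eventually has the signs of $\beta$ on $K$, and then $\gamma$ is supported within the support of $\omega$.

Let $A$ and $B$ be as in Lemma \ref{lem} with $\psi=u$. Put $q=c-\Delta\ge-\Delta$ and $h=1+B$. Equation (\ref{kkt}) becomes
\begin{equation}\label{hd}
(q+A-\omega'\bar e)\mu-h\Sigma\omega+q\bar e-\Gamma\omega=\lambda z.
\end{equation}
Let $v\in\V$ have $\|v\|_\Sigma=1$ and be supported either on $K$ or on $J$ other indices. By (\ref{hd}) and (N2),
$$|v'(q\bar e-\Gamma\beta)-\lambda v'z|=|h\,v'\Sigma\gamma+v'\Gamma\gamma|\le(|h|+\eta)t.$$
Taking the maximizer in (\ref{zeta}) for $v$ and using (N1), we get
\begin{equation}\label{bias}
\lambda\zeta\le(|h|+\eta)t+N_q\,O_P(n^{-1/2}).
\end{equation}
Taking $v$ equal to $J^{-1/2}$ on the indices in (N3) and zero elsewhere, we get
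$$(1-\eps)N_q\sqrt{2\log d/n}-\lambda\le J^{-1/2}(|h|+\eta)t.$$
Eliminating $\lambda$ gives
\begin{equation}\label{lower}
(\zeta^{-1}+J^{-1/2})(|h|+\eta)\,t\ge\{1-\eps-o_P(1)\}N_q\sqrt{2\log d/n}.
\end{equation}

\textbf{Step 3: the bound on $h$.} Let $\tau=\Delta A-B$. Here $m=\Delta$ and $\sigma^2=1+t^2\ge1$. Since $U$ is a separation loss, Lemma \ref{lem}(a,b) gives
$$0\le A\le\Delta\,\E[u(f)f]/\sigma^2=\Delta(\Delta A/\sigma^2-B)\le\Delta\tau.$$
As $h=1+\Delta A-\tau$, it follows that
$$1-\tau\le h\le1+(\Delta^2-1)\tau.$$
By (\ref{bias}), $\lambda=o_P(1)(N_q+|h|)$. Multiplying (\ref{hd}) by $\beta'$ and using (N2), we find
\begin{equation}\label{tau}
\tau=1-q\Delta+o_P(1)(N_q+|h|).
\end{equation}
Up to errors of this size, $h$ therefore lies between $q\Delta$ and $\Delta^2-q\Delta(\Delta^2-1)$. Define $h_*>0$ by
$$h_*^2=\Delta^4+\Delta^2(\Delta^2-1)^2=\frac{1+\Delta^6}{1+\Delta^{-2}}.$$
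The upper end is at most $h_*N_q$ by the Cauchy--Schwarz inequality. The lower end is at least $-\Delta^2\ge-h_*N_q$. Hence $|h|\le\{h_*+o_P(1)\}N_q$. Insert this in (\ref{lower}) and cancel $N_q$. Since $J$ and $\eps$ are arbitrary,
$$\frac n{\log d}\inf_{\mathcal S}D\ge2\zeta^2/h_*^2-o_P(1).$$

If $U=0$, then $h=1$ and $\tau=0$, so (\ref{tau}) forces $q=1/\Delta+o_P(1)$. Thus $N_q^2=1+\Delta^{-2}+o_P(1)$, and (\ref{lower}) gives the lower bound for $\mathcal S_0$.

\textbf{Step 4: the upper bounds.} Fix $c>0$ and a separation loss satisfying the assumptions of Proposition \ref{prop1}. Let $a\beta$ be the target and $\eff$ its efficiency at $\kappa=\infty$. Take
$$\lambda=(1+\eps)\sqrt{2\,\E G^2\,\log d/n},$$
and let $\hat\omega$ minimize $Q$ over vectors supported on $K$. Proposition \ref{prop1}, applied in dimension $s$, gives $\hat\omega\to a\beta$ in probability.

For $j\notin K$, the $j$th partial derivative of the unlabeled term vanishes at $\hat\omega$ by Lemma \ref{lem}(a). That of the labeled term is $-n^{-1}\sum_i(c-\hat\omega'\tilde x_i)e_{ij}$. Given the informative variables, it is centered normal with variance $\{\E G^2+o_P(1)\}/n$. By a union bound, all these derivatives are smaller than $\lambda$ in absolute value with probability tending to one. On that event $\hat\omega\in\mathcal S$.

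Apply (\ref{key}) in dimension $s$. Since $\lambda\sqrt n\to\infty$, the noise term is negligible, and (\ref{zeta}) gives $\hat h\|\hat\gamma\|_\Sigma=\{1+o_P(1)\}\lambda\zeta$. Also $\hat h^2/\E G^2\to\eff/(1+\Delta^{-2})$. Therefore
$$\frac n{\log d}D(\hat\omega)\to(1+\eps)^2\,\frac{2\zeta^2(1+\Delta^{-2})}\eff\quad\text{in probability}.$$
With $U=0$ we have $\hat\omega\in\mathcal S_0$ and $\eff=1$. With the losses (\ref{opt}) for $a=1$ and $\nu=1/r_{\kappa_0}$, built for a large ratio $\kappa_0$, $\eff$ is arbitrarily close to $1+\Delta^6$ by Theorem \ref{thm3}(i). Letting $\eps\to0$ completes the proof.\qed

\subsection*{Proof of Theorem \ref{thm5}}
Since $\Delta>1$, we can fix $a$ so large that $\Delta\tanh(\Delta t)>t$ on $(0,1/a]$. Then
$$b=\E\big[\{\Delta\tanh(\Delta|T|)-|T|\}\,1\{|T|<1/a\}\big]>0.$$
With $G=2-aT$ and $H=C\sgn(T)1\{|T|<1/a\}$, Lemma \ref{lem}(b,c) gives $aB(a\beta)=a+Cb$. Set $\lambda=\E[(G+H)T]/\|\beta\|_1$, which is positive for large $C$. By Lemma \ref{lem}(c) and alignment,
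$$-\nabla R(a\beta)=\lambda\|\beta\|_1\,\mu/\Delta=\lambda\mu/\|\mu\|_\infty\in\lambda\,\partial\|a\beta\|_1.$$

The Hessian of $R$ at $a\beta$ is positive definite. On $\V$ this follows from Lemma \ref{lem}(c), which also shows that the mixed terms between $\V$ and $\beta$ vanish. Along $\beta$,
$$\frac d{da}R(a\beta)=a(1+\Delta^2)-2\Delta-C\,\E[|T|1\{|T|<1/a\}]$$
has derivative at least $1+\Delta^2$. Hence $a\beta$ is the unique minimizer of $R+\lambda\|\cdot\|_1$ on a small closed ball around it.

Let $\hat\omega$ minimize $Q$ on this ball. By uniform convergence, $\hat\omega\to a\beta$ in probability. So with probability tending to one, $\hat\omega$ is a local minimizer of $Q$, and (\ref{key}) applies. Alignment gives
$$\hat z'\hat\gamma=\|\beta+\hat\gamma\|_1-\hat z'\beta\ge\|\beta+\hat\gamma\|_1-\|\beta\|_1\ge0.$$
Taking $v=\hat\gamma$ in (\ref{key}), we conclude that
$$n_lD(\hat\omega)\le\hat h^{-2}\max_{v\in\V,\ \|v\|_\Sigma=1}(v'\xi_n)^2\ \xrightarrow{d}\ \frac{\E(2-aT)^2}{(a+Cb)^2}\,\chi^2_{d-1}.$$
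Neither $a$ nor $b$ depends on $C$, so a sufficiently large $C$ gives the result.\qed

\end{document}
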